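\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Tinf}{T_{\mathrm{inf}}}
\newcommand{\Tmin}{T_{\mathrm{min}}}
\newcommand{\Tmax}{T_{\mathrm{max}}}
\newcommand{\TLip}{T_{\mathrm{Lip}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{Exact range and generic value of the minimal null control time of one-dimensional linear strictly hyperbolic systems}
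\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study one-dimensional first-order linear strictly hyperbolic systems with time-independent coefficients, controlled at one end and with an arbitrary boundary coupling matrix at the other.
Hu and Olive computed the smallest and the largest value of the minimal null control time as the internal coupling varies.
We determine the whole set of values, and we do so for bounded couplings required to vanish on any given interval $(0,a)$, $a\geq 0$, next to the uncontrolled end.
This set is a closed interval with explicit endpoints.
Its right endpoint is the Baire generic value among such couplings in the bounded, continuous and $\alpha$-H\"older classes, for every $\alpha<1$.
The restriction on $\alpha$ is sharp: for Lipschitz couplings without support constraint, the generic value is another explicit time, which can be strictly smaller.
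\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification.} 35L40, 93B05

\section{Introduction and main result}

\subsection{Problem description}

This article deals with the time needed to bring to rest the linear system of balance laws
\begin{equation}\label{syst}
\begin{dcases}
\partial_t y(t,x)+\Lambda(x)\partial_x y(t,x)=M(x)y(t,x),\\
y_-(t,1)=u(t),\quad y_+(t,0)=Qy_-(t,0),\\
y(0,x)=y^0(x),
\end{dcases}
\qquad t>0,\ x\in(0,1).
\end{equation}
The state $y=(y_-,y_+)$ takes its values in $\R^m\times\R^p$, where $m,p\geq1$ and $n=m+p$, and $u$ is the control.
Physical models of this form can be found in \cite{BC16}.
Throughout the paper we fix a matrix $Q\in\R^{p\times m}$ and a matrix $\Lambda=\diag(\lambda_1,\dots,\lambda_n)$ with Lipschitz entries such that
\begin{equation}\label{speeds}
\lambda_1(x)<\dots<\lambda_m(x)<0<\lambda_{m+1}(x)<\dots<\lambda_{n}(x),\qquad x\in[0,1].
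\end{equation}
The internal coupling matrix $M\in L^\infty(0,1)^{n\times n}$ is the parameter that varies.

For $y^0\in L^2(0,1)^n$ and $u\in L^2(0,T)^m$, the system \eqref{syst} has a unique solution along the characteristics in $C^0([0,T];L^2(0,1)^n)\cap C^0([0,1];L^2(0,T)^n)$, see \cite[Section 2]{HO22}.

\begin{definition}
The system \eqref{syst} is \emph{null controllable in time $T$} if each $y^0\in L^2(0,1)^n$ admits a control $u\in L^2(0,T)^m$ for which $y(T,\cdot)=0$.
The infimum of all such $T$ is the \emph{minimal null control time}, denoted by $\Tinf(M)$.
\end{definition}

The crossing times $T_i=\int_0^1|\lambda_i(x)|^{-1}dx$ satisfy $T_1<\dots<T_m$ and $T_{m+1}>\dots>T_{n}$.

\subsection{The $LCU$ decomposition of the extended boundary matrix}

A matrix is \emph{in canonical form} if each of its rows and columns contains at most one nonzero entry, equal to $1$.
By \cite[Proposition 1.5]{HO22}, for every real matrix $P$ there is a unique matrix $P^0$ in canonical form such that
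\begin{equation}\label{LCU}
LPU=P^0
\end{equation}
for some invertible lower triangular $L$ and some upper triangular $U$ with unit diagonal.
It is computed by Gaussian elimination.
In \cite{HO22} this is applied to $Q$.
We apply it to the larger matrix
$$
P=\begin{pmatrix}Q\\ \Id_m\end{pmatrix}\in\R^{n\times m},
$$
for which we fix $L$ and $U$.
The rows of $P$ correspond to $y_{m+1},\dots,y_n,y_1,\dots,y_m$, and we number the inverse speeds in the same way:
$$
\sigma_i=1/\lambda_{m+i}\quad(1\leq i\leq p),\qquad \sigma_{p+j}=1/\lambda_j\quad(1\leq j\leq m).
$$
The assumption \eqref{speeds} becomes
\begin{equation}\label{order}
\sigma_1>\dots>\sigma_p>0>\sigma_{p+1}>\dots>\sigma_n .
\end{equation}

\begin{definition}
We denote by $(r_1,c_1),\dots,(r_m,c_m)$, with $r_1<\dots<r_m$, the positions of the nonzero entries of $P^0$.
We set $\rho=\rank Q$, and $\rho_0$ is the largest $i\in\{0,\dots,p\}$ such that the first $i$ rows of $Q$ are linearly independent.
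\end{definition}

We write $A_i$ for the $i$-th row of a matrix $A$ and $A_{[i,j]}$ for its upper left $i\times j$ block.
Since $P^0_{[i,j]}=L_{[i,i]}P_{[i,j]}U_{[j,j]}$, we have
\begin{equation}\label{rank}
\rank P_{[i,j]}=\#\{k \mid r_k\leq i,\ c_k\leq j\}.
\end{equation}
The pairs $(r_k,c_k)$ with $k\leq\rho$ are those attached to $Q$ in \cite{HO22}; the other ones have $r_k>p$.
Moreover $r_k=k$ for $k\leq\rho_0$ and, if $\rho_0<p$, then $r_k>\rho_0+1$ for $k>\rho_0$.

\subsection{Literature}

Russell \cite{Rus78} showed that \eqref{syst} is always null controllable in time $T_m+T_{m+1}$, and Weck \cite{Wec82} found the minimal time for $M=0$.
Coron and Nguyen \cite{CN19,CN21} proved that $\Tinf(M)$ is at most the maximum of $T_m$ and of the sums $T_{m+i}+T_i$, $i\leq\min\{m,p\}$, when $Q_{[i,i]}$ is invertible for all $i\leq\min\{p,m-1\}$.
Hu and Olive treated the case $\rank Q=p$ in \cite{HO21a}.
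In \cite{HO21b} they solved the case $n=2$, $Q=0$, where $\Tinf(M)$ can be any number between $\max\{T_1,T_2\}$ and $T_1+T_2$.
For general $Q$ they obtained the following result.

\begin{theorem}[{\cite[Theorem 1.11]{HO22}}]\label{thm HO}
The infimum of $\Tinf(M)$ over $M\in L^\infty(0,1)^{n\times n}$ is
$$
\Tmin=\max\Big\{\max_{k\leq\rho}\,(T_{m+r_k}+T_{c_k}),\ T_{m+1},\ T_m\Big\}.
$$
The supremum is $\Tmin$ if $\rho_0=p$, and otherwise it is
\begin{equation}\label{sup HO}
\max\Big\{\max_{k\leq\rho_0}\,(T_{m+k}+T_{c_k}),\ T_{m+\rho_0+1}+T_m\Big\}.
\end{equation}
\end{theorem}

Here and below, a maximum over an empty set of indices is omitted.

Later works compute $\Tinf(M)$ for particular classes of systems.
The article \cite{HO25} gives an algorithm for $\Lambda$ and $M$ of class $C^1$ or smoother, which succeeds under a nondegeneracy condition at $x=0$.
Some systems with constant coefficients are treated in \cite{HO26a}.
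Hu, Olive and Xin \cite{HOX26} express $\Tinf(M)$ through a backstepping kernel when $2\leq m\leq p$ and $Q_{[m-1,m-1]}$ is invertible.
A survey is given in \cite{HO26b}.

To our knowledge, three questions raised by Theorem \ref{thm HO} have not been answered for general $Q$.
Which values between the two extremes occur?
What is the best upper bound when $M$ vanishes near the uncontrolled end?
Which value is the typical one?
We answer all three, with no assumption on $Q$.

\subsection{Main result and comments}

Let $a\in[0,1]$.
If $\rho_0=p$ we set $\Tmax(a)=\Tmin$.
If $\rho_0<p$ we set
\begin{equation}\label{def Tmax}
\Tmax(a)=\max\Big\{\Tmin,\ \max_{\rho_0<k\leq m}\tau_k(a)\Big\},
\qquad
\tau_k(a)=T_{c_k}+\int_0^a\sigma_{r_k}\,dx+\int_a^1\sigma_{\rho_0+1}\,dx .
\end{equation}
Note that the first integral is nonpositive for $k>\rho$.
We also set
$$
\TLip=\max\Big\{\Tmin,\ \max_{i\leq\min\{m,p\}}(T_{m+i}+T_i)\Big\}.
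$$
If $X$ is a space of functions on $(0,1)$, then $X_a$ is the subspace of those that vanish a.e.\ in $(0,a)$.
In particular $X_0=X$.

\begin{theorem}\label{main}
Let $\Lambda$ be diagonal, Lipschitz and satisfy \eqref{speeds}, let $Q\in\R^{p\times m}$ and let $a\in[0,1]$.
\begin{enumerate}[(i)]
\item\label{main range}
We have
$$
\big\{\Tinf(M) \;\big|\; M\in L^\infty(0,1)^{n\times n},\ M=0\text{ in }(0,a)\big\}=[\Tmin,\Tmax(a)].
$$
Each of these values is taken at such a matrix $M$ which is Lipschitz, of arbitrarily small norm, and of class $C^\infty$ if $\Lambda$ is.

\item\label{main generic}
Let $X$ be $L^\infty(0,1)$, $C^0([0,1])$, or $C^{0,\alpha}([0,1])$ with $0<\alpha<1$.
For every $M$ in a dense $G_\delta$ subset of $X_a^{n\times n}$, the system \eqref{syst} is null controllable in time $T$ if and only if $T\geq\Tmax(a)$.

\item\label{main lip}
There is a nonzero polynomial $\Pi$ on $\R^{n\times n}$, depending only on $\Lambda(0)$ and $Q$, such that $\Tinf(M)=\TLip$ for every $M\in C^{0,1}([0,1])^{n\times n}$ with $\Pi(M(0))\neq0$.
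These matrices form an open dense subset of $C^{0,1}([0,1])^{n\times n}$.
\end{enumerate}
\end{theorem}

The polynomial $\Pi$ is given in \eqref{def Pi}.

\begin{remark}\label{rem ends}
The function $\Tmax$ is continuous and nonincreasing.
We have $\Tmax(1)=\Tmin$, because $\tau_k(1)=T_{c_k}+T_{m+r_k}$ for $k\leq\rho$ and $\tau_k(1)<T_m$ for $k>\rho$.
At the other end, $\tau_k(0)=T_{c_k}+T_{m+\rho_0+1}$ and one of the $c_k$ equals $m$, so that $\Tmax(0)$ is the time \eqref{sup HO} when $\rho_0<p$.
Thus Theorem \ref{thm HO} gives the two endpoints of the interval in item \ref{main range} for $a=0$.
\end{remark}

\begin{example}\label{example}
Take $m=p=2$ and
$$
\Lambda=\diag\left(-1,-\tfrac14,\tfrac14,1\right),\qquad Q=\begin{pmatrix}0&0\\1&q_{22}\end{pmatrix}.
$$
Then $\rho_0=0$ and $(r_1,c_1)=(2,1)$, while $(r_2,c_2)$ is $(3,2)$ if $q_{22}\neq0$ and $(4,2)$ if $q_{22}=0$.
We find
$$
\Tmin=4,\qquad \TLip=5,\qquad
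\Tmax(a)=\begin{cases}\max\{4,\,8-5a\}&\text{if }q_{22}\neq0,\\ \max\{4,\,8-8a\}&\text{if }q_{22}=0.\end{cases}
$$
Without support constraint, the minimal time takes every value in $[4,8]$.
It equals $8$ for a generic H\"older coupling and $5$ for a generic Lipschitz coupling, so item \ref{main generic} is false for $\alpha=1$.
The canonical form of $Q$ does not depend on $q_{22}$.
Hence it does not determine $\Tmax(a)$, and the extended matrix $P$ is needed.
\end{example}

\begin{remark}
By item \ref{main generic}, the upper bound of Theorem \ref{thm HO} cannot be lowered on any nonempty open set of bounded couplings.
If $\TLip<\Tmax(0)$, the map $M\mapsto\Tinf(M)$ is nowhere continuous on $C^0([0,1])^{n\times n}$, since it takes each of these two values on a dense set.
\end{remark}

\subsection{Outline of the proof}

We do not use backstepping.
From Theorem \ref{thm HO} we only use that $\Tmin\leq\Tinf(M)<+\infty$.

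\begin{enumerate}[1)]
\item
In Section \ref{sect char} we take $x$ as the evolution variable, as in the method of Li and Rao \cite{LR03}, and we switch the coupling off above a suitable curve.
Null controllability becomes a set of equations for $v=y_-(\cdot,0)$.

\item
In Section \ref{sect compact} we show that the coupling enters these equations through compact operators, and that it is enough to solve them up to finite codimension.

\item
In Section \ref{sect range} we reduce them to a Fredholm equation when $T\geq\Tmax(a)$, and we construct a coupling that requires the time $\Tmax(a)$.
This gives item \ref{main range}.

\item
In Section \ref{sect generic} we add to an arbitrary coupling a small oscillating copy of this extremal coupling.
The copy dominates at a well chosen frequency, and Baire's theorem gives item \ref{main generic}.

\item
In Section \ref{sect lip} an integration by parts shows that, for Lipschitz couplings, $M(0)$ supplies the missing rows of $Q$.
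This gives item \ref{main lip}.
\end{enumerate}

\section{Notations and solution along the characteristics}\label{sect char}

\subsection{The characteristics}

We set $\Sigma=\diag(\sigma_1,\dots,\sigma_n)$ and
$$
\psi_i(x)=\int_0^x\sigma_i(\xi)\,d\xi,\qquad \psi_{ij}=\psi_i-\psi_j .
$$
The characteristics of the $i$-th family are the curves $x\mapsto(s+\psi_i(x),x)$, $s\in\R$.
We have $\psi_i(1)=T_{m+i}$ for $i\leq p$ and $\psi_{p+j}(1)=-T_j$.
By \eqref{order}, for $i\neq j$ the derivative $\psi_{ij}'$ is Lipschitz and does not vanish on $[0,1]$; it is positive if $i<j$.

\subsection{Removal of the diagonal terms}\label{sect diag}

We make the usual change of unknown, see \cite[Section 3.1]{HO22}.
Let $\widehat M$ be the matrix $M$ written for the ordering $(y_+,y_-)$, let $D$ be the diagonal part of $\Sigma\widehat M$, and put
$$
E(x)=\exp\Big(-\int_0^xD(\xi)\,d\xi\Big),\qquad N=E(\Sigma\widehat M-D)E^{-1},\qquad w=E\begin{pmatrix}y_+\\y_-\end{pmatrix}.
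$$
The diagonal of $N$ is zero, and \eqref{syst} becomes
\begin{equation}\label{syst w}
\partial_xw+\Sigma\partial_tw=Nw,\qquad w(t,0)=Pv(t),\qquad w(0,\cdot)=w^0,
\end{equation}
with $v=y_-(\cdot,0)$.
We omit the boundary condition at $x=1$, which only serves to define the control.
Null controllability depends on $N$ alone, and we also write $\Tinf(N)$ for the minimal time.

Let $X$ be one of the spaces in Theorem \ref{main} and let $\mathcal N(X_a)$ be the Banach space of matrices in $X_a^{n\times n}$ with zero diagonal.
The maps $D\mapsto E^{\pm1}$ are continuous from $L^\infty$ to $C^{0,1}$, and multiplication is continuous from $C^{0,1}\times X$ to $X$.
Therefore $M\mapsto(D,N)$ is a homeomorphism from $X_a^{n\times n}$ onto $X_a^n\times\mathcal N(X_a)$.

\subsection{A truncated problem}\label{sect trunc}

Fix $T\geq\Tmin$ and $\kappa\in\{0,\dots,p\}$.
We set $t_i=T-T_{m+i}$ for $i\leq p$, so that $0\leq t_1<\dots<t_p<T$, and
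$$
\gamma(x)=\begin{cases}t_{\kappa+1}+\psi_{\kappa+1}(x)&\text{if }\kappa<p,\\ T&\text{if }\kappa=p,\end{cases}
\qquad \theta=\gamma(0),\qquad
\Omega=\{(t,x)\mid 0<x<1,\ 0<t<\gamma(x)\}.
$$
We have $\gamma\leq\gamma(1)=T$.
For $i\leq\kappa$, the function $\gamma-\psi_i$ has a negative derivative and goes from $\theta$ to $t_i$.
For $i>\kappa$ it is nondecreasing.

Given $b\in L^2(\R)^n$, let $w\in C^0([0,1];L^2(\R)^n)$ be the solution to
\begin{equation}\label{side}
w_i(s+\psi_i(x),x)=b_i(s)+\int_0^xf_i(s+\psi_i(\xi),\xi)\,d\xi,\qquad f=\one_\Omega Nw .
\end{equation}
This is the integral form of $\partial_xw+\Sigma\partial_tw=f$, $w(\cdot,0)=b$.
It is a Volterra equation in $x$.
Its unique solution is the sum of the Picard series, whose $k$-th term is $k$-linear in $N$ and bounded by $(C\|N\|_{L^\infty})^k\|b\|/k!$.
Formula \eqref{side} also shows that $w\in C^0(\R;L^2(0,1)^n)$.
We introduce
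$$
I_i[g](s)=\int_0^1(\one_\Omega\, g)(s+\psi_i(x),x)\,dx,\qquad (Kb)_i=I_i[(Nw)_i],\qquad \eta=b+Kb .
$$
The operator $K=K(N)$ is bounded on $L^2(\R)^n$.
By the Picard series, it is continuous in norm with respect to $N\in L^\infty$, and $z\mapsto K(zN)$ is entire.

Since $f=0$ outside $\Omega$, the monotonicity of $\psi_i$ and of $\gamma-\psi_i$ gives
\begin{gather}
w_i(0,x)=\begin{cases}b_i(-\psi_i(x))&\text{if }i\leq p,\\ \eta_i(-\psi_i(x))&\text{if }i>p,\end{cases}\label{below}\\
w_i(t,x)=\begin{cases}\eta_i(t-\psi_i(x))&\text{if }i\leq \kappa,\\ b_i(t-\psi_i(x))&\text{if }i>\kappa,\end{cases}\qquad\text{for }t\geq\gamma(x),\label{above}\\
(Kb)_i=0\ \text{ in }(\theta,+\infty)\quad\text{for }i\leq\kappa.\label{late}
\end{gather}

To $w^0\in L^2(0,1)^n$ we associate $\beta\in L^2(\R)^n$, defined by $\beta_i(-\psi_i(x))=w_i^0(x)$ for $x\in(0,1)$ and by zero elsewhere.
Functions $v\in L^2(0,T)^m$ are extended to $\R$ by zero.

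\begin{proposition}\label{criterion}
Assume that $N=0$ in $(0,a)$ and let $w^0\in L^2(0,1)^n$.
Suppose that, for some $v\in L^2(0,T)^m$, the function
\begin{equation}\label{def b}
b=\one_{(-\infty,0)}\beta+Pv
\end{equation}
satisfies
\begin{align}
v_j+(Kb)_{p+j}&=\beta_{p+j}&&\text{in }(0,T_j),&&1\leq j\leq m,\label{C1}\\
b_i+(Kb)_i&=0&&\text{in }(t_i,+\infty),&&i\leq\kappa,\label{C2}\\
b_i&=0&&\text{in }(\gamma(a)-\psi_i(a),+\infty),&&i>\kappa.\label{C3}
\end{align}
Then the solution $w$ to \eqref{side} solves \eqref{syst w} for $t>0$ and vanishes for $t\geq T$.
Conversely, if $\kappa=p$ and $w^0$ can be steered to zero in time $T$, then such a $v$ exists.
\end{proposition}

For $\kappa=p$ the condition \eqref{C3} always holds, because $b=0$ in $(T,+\infty)$.

\begin{proof}
By \eqref{below} and \eqref{C1} we have $w(0,\cdot)=w^0$, and $w(t,0)=Pv(t)$ for $t>0$.
By \eqref{above}, \eqref{C2} and \eqref{C3}, the components $w_i$ vanish for $t>\gamma(x)$, for all $x$ if $i\leq\kappa$ and for $x>a$ if $i>\kappa$.
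As $N=0$ in $(0,a)$, we get $f=Nw$ for $t>0$.
It remains to consider $w_i(t,x)=b_i(t-\psi_i(x))$ for $i>\kappa$, $x<a$ and $t\geq T$.
If $i\leq p$ it vanishes by \eqref{C3}, since $t-\psi_i(x)>\gamma(a)-\psi_i(a)$.
If $i>p$ it vanishes since $t-\psi_i(x)>T$.

Now let $\kappa=p$, so that $\Omega=(0,T)\times(0,1)$, and let $\bar w$ solve \eqref{syst w} with $\bar w(T,\cdot)=0$.
Define $b$ by \eqref{def b}, and $w$ by the first formula in \eqref{side} with $f=\one_\Omega N\bar w$.
Follow a characteristic from a point of $\Omega$ towards decreasing $x$.
It leaves $\Omega$ through $x=0$, through $t=0$ (for $i\leq p$) or through $t=T$ (for $i>p$), and in each case $\bar w_i$ equals $b_i(s)$ at that point.
Hence $w=\bar w$ in $\Omega$, and $w$ is the solution to \eqref{side}.
Then \eqref{below} gives \eqref{C1}, while \eqref{above} at $t=T$ and \eqref{late} give \eqref{C2}.
\end{proof}

\section{Reduction by compactness}\label{sect compact}

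The first lemma expresses the transversality of two distinct families of characteristics.
This source of compactness goes back to \cite{NRL86} and was used for \eqref{syst} in \cite{HO21a}.

\begin{lemma}\label{lem compact}
Let $i\neq j$ and $g\in L^\infty(0,1)$.
The map $b\mapsto I_i[gw_j]$ is compact from $L^2(\R)^n$ to $L^2(\R)$.
In particular, $K$ is compact.
\end{lemma}

\begin{proof}
Put $F(s',\xi)=f_j(s'+\psi_j(\xi),\xi)$.
The map $b\mapsto F$ is bounded into $L^2(\R\times(0,1))$.
With $s'=s+\psi_{ij}(x)$, equation \eqref{side} reads $w_j(s+\psi_i(x),x)=b_j(s')+\int_0^xF(s',\xi)\,d\xi$.
Since $\psi_{ij}'$ does not vanish, we can take $s'$ as integration variable instead of $x=x(s,s')$:
$$
I_i[gw_j](s)=\int_\R k(s,s')b_j(s')\,ds'+\int_\R\int_0^1k(s,s')\one_{\{\xi<x(s,s')\}}F(s',\xi)\,d\xi\,ds' .
$$
The kernel $k$ is bounded, and its support is bounded because $\Omega$ is.
Both integral operators are thus Hilbert--Schmidt.
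The last claim holds because the diagonal of $N$ is zero.
\end{proof}

Let $Z_T\subset L^2(0,1)^n$ be the space of initial data that can be steered to zero in time $T$.
The second lemma belongs to the compactness-uniqueness method for null controllability; see \cite{CN21}, \cite[Section 7]{HO22}, \cite[Appendix A]{KL23} and \cite{Oli26} for results of this type.
The proof is short here because controllability in large time is known.

\begin{lemma}\label{lem codim}
If $Z_T$ has finite codimension, then $\Tinf(N)\leq T$.
\end{lemma}

\begin{proof}
Let $T'>T$.
The spaces $Z_s$ increase with $s$, and their codimension takes finitely many values for $s\in[T,T']$.
Hence $Z_s=Z_{s+\varepsilon}$ for some $T\leq s<s+\varepsilon\leq T'$.
If a solution vanishes at time $s+(k+1)\varepsilon$, then its state at time $k\varepsilon$ belongs to $Z_{s+\varepsilon}=Z_s$, so its initial state belongs to $Z_{s+k\varepsilon}$.
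By induction $Z_{s+k\varepsilon}=Z_s$ for every $k\geq0$.
Since $\Tinf(N)<+\infty$, we obtain $Z_s=L^2(0,1)^n$, and $\Tinf(N)\leq T'$.
\end{proof}

\section{Range of the minimal null control time}\label{sect range}

\subsection{The upper bound}

\begin{proposition}\label{prop upper}
If $N=0$ in $(0,a)$, then $\Tinf(N)\leq\Tmax(a)$.
Moreover, for $X$ as in item \ref{main generic} of Theorem \ref{main}, the system is null controllable in time $\Tmax(a)$ for all $N$ in an open dense subset of $\mathcal N(X_a)$.
\end{proposition}

\begin{proof}
We use Section \ref{sect trunc} with $T=\Tmax(a)$ and $\kappa=\rho_0$.
\begin{enumerate}[1)]
\item
Let $s_i=t_i$ for $i\leq\kappa$ and $s_i=\gamma(a)-\psi_i(a)$ for $i>\kappa$.
By \eqref{order} we have $s_1\leq\dots\leq s_n$ and $s_{\kappa+1}\geq\theta$.
We claim that
\begin{equation}\label{compat}
T_{c_k}\leq s_{r_k},\qquad 1\leq k\leq m .
\end{equation}
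For $k\leq\rho_0$ this is the inequality $T\geq T_{m+k}+T_{c_k}$.
For $k>\rho_0$ and $\rho_0<p$ it is the inequality $T\geq\tau_k(a)$.
For $k>\rho_0=p$ it follows from $s_{r_k}\geq T\geq T_m$.

\item
We construct a bounded linear operator $S:L^2(0,T)^m\times L^2(0,T)^\kappa\to L^2(0,T)^m$, independent of $N$, such that $v=S(g^-,g^+)$ satisfies, for a.e.\ $s\in(0,T)$,
\begin{equation}\label{pointwise}
\begin{aligned}
v_j(s)&=g^-_j(s)&&\text{if }s<T_j,\\
P_iv(s)&=\one_{(0,\theta)}(s)\,g^+_i(s)&&\text{if }s>s_i\text{ and }i\leq\kappa,\\
P_iv(s)&=0&&\text{if }s>s_i\text{ and }i>\kappa.
\end{aligned}
\end{equation}
The numbers $s_1,\dots,s_n,T_1,\dots,T_m$ cut $(0,T)$ into finitely many open intervals.
On each of them, the integers $i=\#\{l\mid s_l<s\}$ and $j=\#\{l\leq m\mid T_l<s\}$ are constant.
There, \eqref{pointwise} prescribes $v_{j+1},\dots,v_m$ and the vector $P_{[i,m]}v$.

The prescribed vector lies in the range of $P_{[i,m]}$.
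Indeed, this range is $\R^i$ if $i\leq\kappa=\rho_0$, and if $i>\kappa$ then $s>\theta$ and the vector is zero.
Next, if $r_k\leq i$, then $T_{c_k}<s$ by \eqref{compat}, that is $c_k\leq j$.
By \eqref{rank}, the matrices $P_{[i,j]}$ and $P_{[i,m]}$ thus have the same range.
We can therefore solve for $v_1,\dots,v_j$ with a fixed right inverse of $P_{[i,j]}$ on its range.
This defines $S$.

\item
With $b$ given by \eqref{def b}, consider the equation
\begin{equation}\label{fixed}
v=S\Big(\big(\beta_{p+j}-(Kb)_{p+j}\big)_{j\leq m},\ \big(-(Kb)_i\big)_{i\leq\kappa}\Big).
\end{equation}
By \eqref{pointwise} and \eqref{late}, any solution satisfies \eqref{C1}--\eqref{C3}.
By Lemma \ref{lem compact}, the equation has the form
$$
(\Id+\mathcal K(N))v=\mathcal Gw^0,
$$
with $\mathcal K(N)$ compact and $\mathcal G$ linear.
The range of $\Id+\mathcal K(N)$ has finite codimension, and its preimage under $\mathcal G$ is contained in $Z_T$ by Proposition \ref{criterion}.
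Lemma \ref{lem codim} gives $\Tinf(N)\leq T$.

\item
If $\Id+\mathcal K(N)$ is invertible, the system is null controllable in time $T$.
This condition is open in $N$.
For density we scale the coupling, following \cite{CN19}.
The compact operator $\mathcal K(zN)$ is an entire function of $z$ and vanishes at $z=0$.
By the analytic Fredholm theorem \cite[Theorem VI.14]{RS80}, $\Id+\mathcal K(zN)$ is invertible outside a discrete set of $z$, hence for real $z$ arbitrarily close to $1$.\qedhere
\end{enumerate}
\end{proof}

\subsection{An extremal coupling}\label{sect extremal}

Assume that $\Tmax(a)>\Tmin$.
Then $\rho_0<p$ and $\Tmax(a)=\tau_k(a)$ for some $k>\rho_0$.
We set
$$
q=\rho_0+1,\qquad r=r_k>q,\qquad c=c_k,\qquad d=\psi_{qr}(a)\geq0,
$$
so that $\Tmax(a)=T_c+T_{m+q}-d$.
There are real numbers $\nu_i$ and $\ell_i$ such that
\begin{equation}\label{rows}
\sum_{i\leq q}\nu_iP_i=0,\quad \nu_q=1,\qquad\qquad \sum_{i\leq r}\ell_iP_i=(0,\dots,0,1,*,\dots,*),
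\end{equation}
with the entry $1$ in position $c$.
The first relation comes from the definition of $\rho_0$, and the second one is the $r$-th row of $LP=P^0U^{-1}$.

Let $h\in C^\infty(\R)$ be zero in $(-\infty,d]$ and positive in $(d,+\infty)$.
We define $N^*$ by
\begin{equation}\label{def Nstar}
N^*_{qi}(x)=\ell_i\,\psi_{qi}'(x)\,h(\psi_{qi}(x)),\qquad q<i\leq r,
\end{equation}
all other entries being zero.
This matrix is Lipschitz, and smooth if $\Lambda$ is.
It vanishes in $(0,a)$, where $\psi_{qi}\leq\psi_{qr}\leq d$.

We shall use the Titchmarsh convolution theorem \cite[Theorem VII]{Tit26}, which was brought into this subject in \cite{HO21b}.
We need it in the following form: if $f,g\in L^1(0,\tau)$, if $f*g=0$ a.e.\ in $(0,\tau)$ and if $0$ belongs to the essential support of $f$, then $g=0$ a.e.\ in $(0,\tau)$.

\begin{lemma}\label{lem obstruction}
Let $\Tmin\leq T<\Tmax(a)$.
There is no $v\in L^2(0,T;\mathbb C^m)$ such that, with $b=Pv$,
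\begin{enumerate}[(a)]
\item $v_c=1$ in $(0,T_c)$, and $v_j=0$ in $(0,T_j)$ for $j\neq c$;
\item $b_i=0$ in $(t_i,+\infty)$ for all $i\leq p$ with $i\neq q$;
\item $\displaystyle\sum_i\int_0^1N^*_{qi}(x)\,b_i(s+\psi_{qi}(x))\,dx=0$ for a.e.\ $s>t_q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $v$ exists, and put $g=\sum_{i\leq r}\ell_ib_i$.
By (a) and \eqref{rows}, $g=1$ in $(0,T_c)$.
By (b) and \eqref{rows}, $b_i=0$ in $(t_q,+\infty)$ for all $i\leq q$.

For $q<i\leq r$, the $i$-th term in (c) equals $\ell_i\int_0^{\psi_{qi}(1)}h(\zeta)b_i(s+\zeta)\,d\zeta$.
If $s>t_q$ and $\zeta>\psi_{qi}(1)$, then $s+\zeta>T-\psi_i(1)$.
The function $b_i$ vanishes there, by (b) if $i\leq p$, and because $T-\psi_i(1)>T$ if $i>p$.
So the integrals can be extended to $+\infty$, and (c) becomes
$$
\int_d^{+\infty}h(\zeta)\,g(s+\zeta)\,d\zeta=0\qquad\text{for a.e.\ }s>t_q .
$$
As $g=0$ in $(T,+\infty)$, this says that the convolution of $h(d+\cdot)$ and $g(T-\cdot)$ vanishes in $(0,T-t_q-d)$.
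By the Titchmarsh theorem, $g=0$ in $(t_q+d,T)$.
But $T<\Tmax(a)$ means that $t_q+d<T_c$, and we have a contradiction.
\end{proof}

\begin{proposition}\label{prop extremal}
For every real $\varepsilon\neq0$ we have $\Tinf(\varepsilon N^*)=\Tmax(a)$.
\end{proposition}

\begin{proof}
By Proposition \ref{prop upper}, it is enough to exclude null controllability in a time $T\in[\Tmin,\Tmax(a))$.
If it held, we could apply the converse part of Proposition \ref{criterion} to the constant function $w^0=e_{p+c}$, the $(p+c)$-th vector of the canonical basis.
Then $b=Pv$.
For $i\neq q$ we have $(Kb)_i=0$ and $w_i(t,x)=b_i(t-\psi_i(x))$, so \eqref{C1} and \eqref{C2} give (a) and (b).
By \eqref{rows}, $b_q=0$ in $(t_q,+\infty)$, hence $(Kb)_q=0$ there by \eqref{C2}.
The factor $\one_\Omega$ can be dropped from this identity because $w=0$ for $t\geq T$.
This gives (c) and contradicts Lemma \ref{lem obstruction}.
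\end{proof}

\subsection{Proof of the first part of Theorem \ref{main}}

By Theorem \ref{thm HO} and Proposition \ref{prop upper}, all the values lie in $[\Tmin,\Tmax(a)]$.
Let $\tau$ belong to this interval.
By Remark \ref{rem ends}, $\tau=\Tmax(a')$ for some $a'\in[a,1]$.
If $\tau=\Tmin$, it is attained by $M=0$.
Otherwise, let $N^*$ be the matrix \eqref{def Nstar} built for $a'$, and take $\widehat M=\varepsilon\Sigma^{-1}N^*$ with $\varepsilon\neq0$ as small as we like.
This coupling vanishes in $(0,a)$ and has the stated regularity, and $\Tinf(M)=\tau$ by Proposition \ref{prop extremal}.\qed

\section{Generic value below the Lipschitz regularity}\label{sect generic}

In this section $X$ is one of the spaces in item \ref{main generic} of Theorem \ref{main}, and we put $\alpha=0$ if $X$ is $L^\infty$ or $C^0$.

\subsection{An estimate of oscillatory integrals}

We denote by $\|\cdot\|_*$ the norm of the dual of $H^1(0,1)$.

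\begin{lemma}\label{lem osc}
Let $g\in X$ and $i\neq j$.
There is $C>0$ such that, for all $R\geq1$,
$$
\frac1R\int_R^{2R}\big\|e^{\ii\omega\psi_{ij}}g\big\|_*^2\,d\omega\leq C\big(R^{-2\alpha-1}+R^{-2}\big).
$$
\end{lemma}

\begin{proof}
Let $\Phi_\omega(x)=\int_0^xe^{\ii\omega\psi_{ij}}g\,d\xi$.
An integration by parts gives
$$\|e^{\ii\omega\psi_{ij}}g\|_*\leq C\big(|\Phi_\omega(1)|+\|\Phi_\omega\|_{L^2(0,1)}\big).$$
We have $\Phi_\omega(x)=\int_\R e^{\ii\omega\zeta}g_x(\zeta)\,d\zeta$, where $g_x=(g/|\psi_{ij}'|)\circ\psi_{ij}^{-1}$ on the interval $\psi_{ij}((0,x))$ and $g_x=0$ elsewhere.
On this interval $g_x$ is bounded, and $\alpha$-H\"older if $\alpha>0$, uniformly in $x$.
Hence
$$
\|g_x(\cdot+1/R)-g_x\|_{L^2(\R)}^2\leq C(R^{-2\alpha}+R^{-1}),
$$
where the last term accounts for the endpoints.
Since $|e^{-\ii\omega/R}-1|\geq2\sin(1/2)$ for $\omega\in[R,2R]$, Plancherel's theorem gives $\int_R^{2R}|\Phi_\omega(x)|^2d\omega\leq C(R^{-2\alpha}+R^{-1})$ uniformly in $x$.
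The lemma follows.
\end{proof}

\subsection{Instability of the null controllability before $\Tmax(a)$}

\begin{proposition}\label{prop meagre}
Let $\Tmin\leq T<\Tmax(a)$.
The set of $N\in\mathcal N(X_a)$ for which the system is null controllable in time $T$ is a countable union of closed sets with empty interior.
\end{proposition}

\begin{proof}
We take $\kappa=p$ and we keep the notations of Section \ref{sect extremal}.
\begin{enumerate}[1)]
\item
For an integer $l\geq1$, let $\mathcal F_l$ be the set of $N\in\mathcal N(X_a)$ such that every $w^0$ admits a solution $v$ to \eqref{C1}--\eqref{C2} with $\|v\|_{L^2}\leq l\|w^0\|_{L^2}$.
For fixed $N$, the pairs $(w^0,v)$ satisfying \eqref{C1}--\eqref{C2} form a closed subspace.
By Proposition \ref{criterion} and the open mapping theorem, the set in the statement is $\bigcup_l\mathcal F_l$.
Each $\mathcal F_l$ is closed, because $K(N)$ is continuous in norm and we can pass to a weak limit in $v$.
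By separating real and imaginary parts, the property that defines $\mathcal F_l$ extends to complex $w^0$.

\item
Suppose that $N^0$ is an interior point of $\mathcal F_l$.
Since $\alpha<1$, we can choose $\delta$ with
$$\alpha<\delta<\min\{1,\alpha+1/2\}.$$
For $\omega\geq1$ we define $N^\omega\in\mathcal N(X_a)$ by
$$
N^\omega_{ij}=N^0_{ij}+2\omega^{-\delta}\cos(\omega\psi_{ij})N^*_{ij}.
$$
We have $\|N^\omega-N^0\|_X\leq C\omega^{\alpha-\delta}$, so $N^\omega\in\mathcal F_l$ for large $\omega$.
Apply this to $w^0=e^{-\ii\omega\psi_{p+c}}e_{p+c}$, call $v$ and $w$ the resulting functions, and set
$$
v^\omega(s)=e^{-\ii\omega s}v(s),\qquad b^\omega=Pv^\omega,\qquad w^\omega_i(t,x)=e^{-\ii\omega(t-\psi_i(x))}w_i(t,x).
$$
Then $w^\omega$ solves \eqref{side} with the datum $b^\omega$ and the coupling
$$
\widetilde N^\omega_{ij}=e^{\ii\omega\psi_{ij}}N^\omega_{ij}
=\omega^{-\delta}N^*_{ij}+e^{\ii\omega\psi_{ij}}N^0_{ij}+\omega^{-\delta}e^{2\ii\omega\psi_{ij}}N^*_{ij}.
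$$
The conditions \eqref{C1}--\eqref{C2} hold for $v^\omega$, for $K^\omega=K(\widetilde N^\omega)$ and for the constant initial datum $e_{p+c}$.
We also have $w^\omega=0$ for $t\geq T$.
The families $v^\omega$, $\widetilde N^\omega$ and $w^\omega$ are bounded in $L^2$, $L^\infty$ and $C^0([0,1];L^2(\R))$ respectively.

We add up the estimates of Lemma \ref{lem osc} for the entries of $N^0$ at frequency $\omega$ and for those of $N^*$ at frequency $2\omega$.
By the choice of $\delta$, there is a sequence $\omega\to+\infty$ along which
\begin{equation}\label{small}
\|\widetilde N^\omega_{ij}-\omega^{-\delta}N^*_{ij}\|_*=o(\omega^{-\delta})\qquad\text{for all }i,j.
\end{equation}
In particular $\widetilde N^\omega\rightharpoonup0$ in $L^2$.
We pass to a subsequence such that $v^\omega\rightharpoonup v^\infty$ in $L^2$, and we put $b^\infty=Pv^\infty$.
We are going to show that $v^\infty$ has the three properties excluded by Lemma \ref{lem obstruction}.

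\item
For $\varphi\in C_c^\infty(\R)$, let
$$
\chi^\omega_{ij}(x)=\int_0^Tw^\omega_j(t,x)\varphi(t-\psi_i(x))\,dt .
$$
The equation for $w^\omega_j$ and the condition $w^\omega(T,\cdot)=0$ give, in the sense of distributions,
$$
(\chi^\omega_{ij})'=\int_0^T\Big((\widetilde N^\omega w^\omega)_j\,\varphi(t-\psi_i)+(\sigma_j-\sigma_i)w^\omega_j\,\varphi'(t-\psi_i)\Big)dt+\sigma_j\,w_j^\omega(0,\cdot)\,\varphi(-\psi_i).
$$
Thus $\chi_{ij}^\omega$ is bounded in $H^1(0,1)$, and relatively compact in $L^2(0,1)$.
Testing \eqref{side} against $\varphi$, we obtain
\begin{equation}\label{tested}
\int_\R\big(w^\omega_i(s+\psi_i(x),x)-b_i^\omega(s)\big)\varphi(s)\,ds=\sum_j\int_0^x\widetilde N^\omega_{ij}\chi^\omega_{ij}\,d\xi\longrightarrow0 .
\end{equation}
Consequently,
\begin{equation}\label{weak}
w_i^\omega(\cdot,x)\rightharpoonup b^\infty_i(\cdot-\psi_i(x))\quad\text{in }L^2(\R),\text{ for every }x\in[0,1].
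\end{equation}
For $x=1$, \eqref{tested} says that $K^\omega b^\omega\rightharpoonup0$.
Passing to the limit in \eqref{C1}--\eqref{C2}, we see that $v^\infty$ satisfies (a) and (b).

\item
Now let $\varphi$ be supported in $(t_q,+\infty)$.
On this interval, \eqref{C2} and \eqref{rows} give $\sum_{i\leq q}\nu_i(K^\omega b^\omega)_i=0$.
We test this against $\varphi$.
By the identity in \eqref{tested} for $x=1$, by \eqref{small}, and because only the $q$-th row of $N^*$ is nonzero,
$$
0=\omega^\delta\sum_{i\leq q}\nu_i\sum_j\int_0^1\widetilde N^\omega_{ij}\chi^\omega_{ij}\,dx=\sum_j\int_0^1N^*_{qj}\chi^\omega_{qj}\,dx+o(1).
$$
The integral defining $\chi^\omega_{qj}$ can be extended to $\R$, since $w^\omega=0$ for $t\geq T$ and $\varphi(t-\psi_q(x))=0$ for $t\leq0$.
By \eqref{weak}, $\chi^\omega_{qj}(x)$ converges boundedly to $\int_\R b^\infty_j(s+\psi_{qj}(x))\varphi(s)\,ds$.
As $\varphi$ is arbitrary, $v^\infty$ satisfies (c).
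This contradicts Lemma \ref{lem obstruction}.\qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of the second part of Theorem \ref{main}}

We start from the open dense subset of $\mathcal N(X_a)$ given by Proposition \ref{prop upper}.
If $\Tmax(a)=\Tmin$, its elements have the required property by Theorem \ref{thm HO}.
Otherwise, we remove from it the sets of Proposition \ref{prop meagre} for a sequence of times increasing to $\Tmax(a)$.
By Baire's theorem, what remains is a dense $G_\delta$ set.
On it, null controllability holds exactly for $T\geq\Tmax(a)$.
Its product with $X_a^n$ is carried to a dense $G_\delta$ subset of $X_a^{n\times n}$ by the homeomorphism of Section \ref{sect diag}.\qed

\section{Generic value for Lipschitz couplings}\label{sect lip}

In this section $a=0$ and $M$ is Lipschitz, hence so is $N$.
The idea of differentiating the final conditions attached to the dependent rows of $Q$ is due to Hu and Olive \cite{HO25}.
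They implement it on the backstepping kernel, and their algorithm can also be used to find the generic time when $\Lambda$ and $M$ are $C^1$.
We argue directly on \eqref{side}, which allows Lipschitz coefficients and so matches the threshold of Section \ref{sect generic}.

\subsection{An effective boundary coupling matrix}

Define a Lipschitz matrix $A$ by
$$
A_{ij}=\frac{N_{ij}}{\sigma_i-\sigma_j}\quad(i\neq j),\qquad A_{ii}(x)=-\sum_{j\neq i}\int_0^xA_{ij}N_{ji}\,d\xi .
$$
Then $\Sigma A-A\Sigma=N$, and the bounded matrix $B=A'+AN$ has zero diagonal.
Let $G\in\R^{p\times m}$ consist of the first $p$ rows of $A(0)P$.
With $L$ as in \eqref{LCU}, we define $\widetilde Q\in\R^{p\times m}$ by
$$
\widetilde Q_i=Q_i\quad\text{if }i\in\{r_1,\dots,r_\rho\},\qquad \widetilde Q_i=\sum_{l\leq i}L_{il}G_l\quad\text{otherwise}.
$$

\begin{proposition}\label{prop effective}
Let $T\geq\Tmin$ and $\kappa\in\{0,\dots,p\}$.
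There are compact operators $H_i:L^2(\R)^n\to L^2(t_i,\theta)$ with the following property.
If $b$ is given by \eqref{def b} and $v=0$ in $(\theta,+\infty)$, then \eqref{C2} is equivalent to
\begin{equation}\label{C2bis}
\widetilde Q_iv+H_ib=0\quad\text{in }(t_i,\theta),\qquad i\leq\kappa.
\end{equation}
\end{proposition}

\begin{proof}
\begin{enumerate}[1)]
\item
Define $\Delta\in L^2(0,1)^n$ by $\Delta_i=(\gamma'-\sigma_i)\,\eta_i\circ(\gamma-\psi_i)$ for $i\leq\kappa$, and $\Delta_i=0$ for $i>\kappa$.
By \eqref{late}, $\eta_i=0$ in $(\theta,+\infty)$ for $i\leq\kappa$, so \eqref{C2} is equivalent to $\Delta=0$.
By \eqref{above}, $w$ vanishes for large $t$ and $\int_{\gamma(x)}^{+\infty}w(t,x)\,dt=-\int_0^x\Delta\,d\xi$.
For $(t,x)\in\Omega$ we set
$$
W(t,x)=\int_t^{\gamma(x)}w(t',x)\,dt'=\int_t^{+\infty}w(t',x)\,dt'+\int_0^x\Delta(\xi)\,d\xi .
$$
The second expression and the equation $\partial_xw+\Sigma\partial_tw=\one_\Omega Nw$ show that $W\in H^1(\Omega)^n$, with $\partial_tW=-w$ and $\partial_xW=\Sigma w+NW+\Delta$.
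Therefore
\begin{equation}\label{AW}
(\partial_x+\Sigma\partial_t)(AW)=BW+A\Delta-Nw\quad\text{in }\Omega .
\end{equation}

\item
Let $i\leq\kappa$ and $s\in(t_i,\theta)$.
The characteristic $(s+\psi_i(x),x)$ lies in $\Omega$ exactly for $0<x<x_i(s)$, where $x_i$ is the inverse function of $\gamma-\psi_i$.
We integrate the $i$-th component of \eqref{AW} along it.
Since $W(s,0)=\int_s^\theta b$ and $W=0$ on the graph of $\gamma$, Fubini's theorem gives, for a.e.\ $s$,
$$
\eta_i(s)-\int_0^{x_i(s)}(A\Delta)_i\,dx=Q_iv(s)+\int_s^\theta\big(G_iv+I_i[(Bw)_i]\big)\,ds' .
$$
If $\Delta=0$, the left-hand sides vanish.
Conversely, if they vanish for all $i\leq\kappa$, then $|\Delta(x)|\leq C\int_0^x|\Delta|\,d\xi$ a.e., and $\Delta=0$ by Gronwall's lemma.
Hence \eqref{C2} is equivalent to
\begin{equation}\label{C2int}
Q_iv(s)+\int_s^\theta\big(G_iv+I_i[(Bw)_i]\big)\,ds'=0\quad\text{in }(t_i,\theta),\qquad i\leq\kappa.
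\end{equation}

\item
For $i\in\{r_1,\dots,r_\rho\}$ the $i$-th equation already has the form \eqref{C2bis}, because the integrand is a bounded linear function of $b$ and integration is compact.
For any other $i\leq\kappa$, the $i$-th row of $P^0$ is zero, so $\sum_{l\leq i}L_{il}Q_l=0$.
We replace the $i$-th equation by the combination of the first $i$ equations \eqref{C2int} with coefficients $L_{il}$.
This yields an equivalent system, since $L_{ii}\neq0$ and $(t_i,\theta)\subset(t_l,\theta)$ for $l\leq i$.
The new equation only contains an integral from $s$ to $\theta$, so it is equivalent to
$$
\widetilde Q_iv+\sum_{l\leq i}L_{il}I_l[(Bw)_l]=0\quad\text{in }(t_i,\theta).
$$
The sum is a compact function of $b$ by Lemma \ref{lem compact}, as the diagonal of $B$ is zero.\qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of the third part of Theorem \ref{main}}

\begin{enumerate}[1)]
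\item
For $i\leq\min\{m,p\}$, let $j_i$ be the largest element of $\{i\}\cup\{c_k\mid r_k\leq i\}$.
The matrix $N(0)$ is the off-diagonal part of $\Sigma(0)\widehat M(0)$, so $G$ is a linear function of $M(0)$.
We can thus define the polynomial
\begin{equation}\label{def Pi}
\Pi(M(0))=\prod_{i\leq\min\{m,p\}}\det\Big(\widetilde Q_{[i,j_i]}\,\widetilde Q_{[i,j_i]}^{\mathsf T}\Big).
\end{equation}
The condition $\Pi(M(0))\neq0$ means that
\begin{equation}\label{nondeg}
\rank\widetilde Q_{[i,j_i]}=i,\qquad i\leq\min\{m,p\}.
\end{equation}

Let us check that no factor of $\Pi$ is the zero polynomial.
We have $G_{ij}=A_{i,p+j}(0)+\sum_{l\leq p}A_{il}(0)Q_{lj}$, so $G$ takes every value in $\R^{p\times m}$ as $M(0)$ varies.
As $L_{[p,p]}$ is invertible, the rows $\widetilde Q_l$ with $l\notin\{r_1,\dots,r_\rho\}$ can be prescribed freely.
The rows of $P_{[i,j_i]}$ with indices $r_k\leq i$ span its row space, because every other row is a combination of earlier ones.
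They are linearly independent by \eqref{rank} and the choice of $j_i$.
Since $j_i\geq i$, they can be completed to $i$ independent rows.
Hence $\Pi\neq0$.
The condition $\Pi(M(0))\neq0$ is open, and it can be achieved by adding an arbitrarily small constant matrix to $M$.
From now on we assume \eqref{nondeg}.

\item
We prove that $\Tinf(M)\leq\TLip$.
Take $T=\TLip$ and $\kappa=\min\{p,m-1\}$.
Then $\theta\geq T_m$, since $\theta=T$ if $\kappa=p$, and $\theta=T-T_{2m}$ with $m\leq p$ otherwise.
We also have $T_{j_i}\leq t_i$ for $i\leq\kappa$.
Indeed $T_i+T_{m+i}\leq T$, and $T_{c_k}+T_{m+i}\leq T_{c_k}+T_{m+r_k}\leq T$ when $r_k\leq i$.

Consider, for $v\in L^2(0,\theta)^m$, the equations
$$
v_j=g_j^-\ \text{ in }(0,T_j),\quad j\leq m,\qquad\qquad\widetilde Q_iv=g_i^+\ \text{ in }(t_i,\theta),\quad i\leq\kappa .
$$
At a time where exactly the first $i\geq1$ equations of the second group are imposed, the components $v_1,\dots,v_{j_i}$ are not prescribed by the first group.
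By \eqref{nondeg} the equations can then be solved.
As in Proposition \ref{prop upper}, this gives a bounded solution operator $\widetilde S$.
By Proposition \ref{prop effective}, any solution to
$$
v=\widetilde S\Big(\big(\beta_{p+j}-(Kb)_{p+j}\big)_{j\leq m},\ (-H_ib)_{i\leq\kappa}\Big)
$$
satisfies \eqref{C1} and \eqref{C2}.
It satisfies \eqref{C3} because $b=0$ in $(\theta,+\infty)$.
This equation is again a compact perturbation of the identity, so $Z_T$ has finite codimension.
Lemma \ref{lem codim} gives $\Tinf(M)\leq T$.

\item
Finally, let the system be null controllable in a time $T$.
Then $T\geq\Tmin$ by Theorem \ref{thm HO}.
Suppose that $T<T_{m+i}+T_i$ for some $i\leq\min\{m,p\}$, so that the interval $J=(t_i,T_i)$ is not empty.
By \eqref{nondeg}, some combination of the first $i$ rows of $\widetilde Q$ is a nonzero row $(0,\dots,0,\mu_i,\dots,\mu_m)$.

Take $\kappa=p$.
By Propositions \ref{criterion} and \ref{prop effective}, each $w^0$ admits a $v$ satisfying \eqref{C1} and \eqref{C2bis}.
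In $J$, the first $i$ equations \eqref{C2bis} and the equations \eqref{C1} with $j\geq i$ all hold.
Eliminating $v$ between them, we get
$$
\sum_{j\geq i}\mu_j\beta_{p+j}=Hb\quad\text{in }J,
$$
for a fixed compact operator $H:L^2(\R)^n\to L^2(J)$.
As $w^0$ varies, the left-hand side takes every value in $L^2(J)$.
So $H$ is onto, which is impossible for a compact operator.
Hence $T\geq\TLip$, and the proof of Theorem \ref{main} is complete.\qed
\end{enumerate}

\begin{thebibliography}{HOX26}

\bibitem[BC16]{BC16}
G.~Bastin and J.-M. Coron, \emph{Stability and boundary stabilization of 1-D hyperbolic systems}, Birkh\"auser, 2016.

\bibitem[CN19]{CN19}
J.-M. Coron and H.-M. Nguyen, \emph{Optimal time for the controllability of linear hyperbolic systems in one-dimensional space}, SIAM J. Control Optim. \textbf{57} (2019), 1127--1156.

\bibitem[CN21]{CN21}
J.-M. Coron and H.-M. Nguyen, \emph{Null-controllability of linear hyperbolic systems in one dimensional space}, Systems Control Lett. \textbf{148} (2021), 104851.

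\bibitem[HO21a]{HO21a}
L.~Hu and G.~Olive, \emph{Minimal time for the exact controllability of one-dimensional first-order linear hyperbolic systems by one-sided boundary controls}, J. Math. Pures Appl. \textbf{148} (2021), 24--74.

\bibitem[HO21b]{HO21b}
L.~Hu and G.~Olive, \emph{Null controllability and finite-time stabilization in minimal time of one-dimensional first-order $2\times2$ linear hyperbolic systems}, ESAIM Control Optim. Calc. Var. \textbf{27} (2021), Paper No. 96.

\bibitem[HO22]{HO22}
L.~Hu and G.~Olive, \emph{Equivalent one-dimensional first-order linear hyperbolic systems and range of the minimal null control time with respect to the internal coupling matrix}, J. Differential Equations \textbf{336} (2022), 654--707; arXiv:2109.08386.

\bibitem[HO25]{HO25}
L.~Hu and G.~Olive, \emph{A method to determine the minimal null control time of 1D linear hyperbolic balance laws}, arXiv:2503.13186.

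\bibitem[HO26a]{HO26a}
L.~Hu and G.~Olive, \emph{Minimal null control time of some 1D linear hyperbolic balance laws with constant coefficients and properties of related kernel equations}, arXiv:2609.11118.

\bibitem[HO26b]{HO26b}
L.~Hu and G.~Olive, \emph{Control of 1D first-order linear hyperbolic systems: a brief survey}, arXiv:2610.00139.

\bibitem[HOX26]{HOX26}
L.~Hu, G.~Olive and Z.~Xin, \emph{Minimal control time of some 1D first-order linear hyperbolic systems with row rank deficient boundary coupling matrix}, arXiv:2610.00140.

\bibitem[KL23]{KL23}
A.~Koenig and P.~Lissy, \emph{Null-controllability of underactuated linear parabolic-transport systems with constant coefficients}, arXiv:2301.00471.

\bibitem[LR03]{LR03}
T.~Li and B.~Rao, \emph{Exact boundary controllability for quasi-linear hyperbolic systems}, SIAM J. Control Optim. \textbf{41} (2003), 1748--1755.

\bibitem[NRL86]{NRL86}
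A.~F. Neves, H.~S. Ribeiro and O.~Lopes, \emph{On the spectrum of evolution operators generated by hyperbolic systems}, J. Funct. Anal. \textbf{67} (1986), 320--344.

\bibitem[Oli26]{Oli26}
G.~Olive, \emph{Compactness-uniqueness method for null controllability}, arXiv:2611.14790.

\bibitem[RS80]{RS80}
M.~Reed and B.~Simon, \emph{Methods of modern mathematical physics I: Functional analysis}, revised edition, Academic Press, 1980.

\bibitem[Rus78]{Rus78}
D.~L. Russell, \emph{Controllability and stabilizability theory for linear partial differential equations: recent progress and open questions}, SIAM Rev. \textbf{20} (1978), 639--739.

\bibitem[Tit26]{Tit26}
E.~C. Titchmarsh, \emph{The zeros of certain integral functions}, Proc. London Math. Soc. (2) \textbf{25} (1926), 283--302.

\bibitem[Wec82]{Wec82}
N.~Weck, \emph{A remark on controllability for symmetric hyperbolic systems in one space dimension}, SIAM J. Control Optim. \textbf{20} (1982), 1--8.

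\end{thebibliography}

\end{document}
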